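\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Dref}{D_{\mathrm{ref}}}
\newcommand{\vk}{\mathsf{vk}}
\newcommand{\sk}{\mathsf{sk}}

\title{Indelible concepts: Nonlinear concept erasure\\ is as hard as inverting one-way functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LEACE hides a concept from all linear classifiers with the smallest possible affine edit. Its authors conjectured that nondestructive erasure against nonlinear adversaries is intractable, except perhaps when the data generating process is known. We prove the conjecture from one-way functions and show that knowing the process does not help. We construct a publicly samplable unit-norm embedding in $\R^d$ with a linearly readable concept, which an edit of squared length $d^{-1+\delta}$ erases perfectly. Yet after \emph{any} efficient edit of mean squared length $D$, one fixed, public, polynomial-time probe recovers the concept with accuracy at least $1-D-o(1)$. This tradeoff is exact, since averaging the input with unrelated samples attains it, and the exponent $-1$ is optimal. Conversely, if one-way functions do not exist, then every efficiently samplable perfect edit can be approximately matched from examples, even when the process has hidden parameters. In this formulation, the conjecture is equivalent to the existence of one-way functions.
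\end{abstract}

\section{Introduction}

Suppose we want to release an embedding, or pass it to the next layer of a network, without revealing some attribute of the input. \textbf{Concept erasure} does this after training, by editing the embedding $X$ until the concept $Z$ can no longer be predicted from it. The edit should be small, so that the rest of the embedding remains usable. For linear predictors and affine edits, Belrose et al.~\cite{leace} solved the problem: their method, LEACE, gives the least-squares optimal edit in closed form.

The models that consume embeddings are rarely linear, and much subsequent work has sought a nonlinear counterpart \cite{kram,obliviator,mance,simai}. None of these methods is known to combine the three properties of LEACE: complete erasure, a minimal edit, and efficient computation. Belrose et al.~\cite[\S7]{leace} conjectured that no tractable, nondestructive edit can defeat a general nonlinear adversary. The reason they offered is that a concept might be encrypted, and hence too hard to \emph{extract}. They made an exception for data produced by a known algorithm, where one might cut the causal links from $Z$ to $X$.

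In this work, we prove the conjecture under the minimal assumption of cryptography, the existence of one-way functions (\S\ref{sec:results}). The hardness is stronger than conjectured. It holds when the generating algorithm is public, when a linear classifier extracts the concept without error, and when the adversary is a single efficient probe whose code the eraser may inspect. For a binary concept, our example has a perfect edit that loses a vanishing fraction of the variance, while every efficient edit that reduces this probe to chance loses half of it. With $k$ classes it loses a fraction $1-1/k$. We call such a concept \textbf{indelible} (\S\ref{sec:construction}).

We also prove a converse. Without one-way functions, an efficient learner can do almost as well as cutting the causal links, even if it is not told the parameters of the process. The tractability of erasure thus turns on whether processes can be efficiently run backwards.

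Digital signatures have been used before to protect particular classifiers against efficient attackers \cite{garg}. Erasure calls for more: the classes themselves must almost coincide, so that no classifier is truly robust, and the probe must still work after the eraser deletes whatever distinguishes them. Our main idea is to store the concept in the locations of a few \emph{missing} pieces of the embedding, which further deletion cannot remove. The same construction gives sharp limits for steering, optimal transport and adversarial robustness (\S\ref{sec:consequences}).

\section{Preliminaries}\label{sec:prelim}

Let $X$ be a random vector in $\R^d$ and $Z$ a label in $[k]=\{1,\dots,k\}$, where $k\ge2$ is fixed. Norms are Euclidean, and $\TV$ is total variation distance.

\begin{definition}[Erasers]
An \textbf{eraser} is a randomized map $r:\R^d\to\R^d$ whose coins are independent of $(X,Z)$. Its \textbf{distortion} and \textbf{leakage} are
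\[
D(r)=\E\|r(X)-X\|^2,\qquad \Delta(r)=\TV\big(P_{r(X),Z},\,P_{r(X)}\otimes P_Z\big).
\]
It is \textbf{perfect} if $\Delta(r)=0$. We write $D^*$ for the infimum of $D(r)$ over perfect erasers.
\end{definition}

Perfect erasure is guardedness in the sense of \cite{leace} against all measurable predictors. If $Z$ is uniform, no probe predicts it from $r(X)$ with accuracy above $1/k+\Delta(r)$.

Everything below is indexed by a security parameter $\lambda$. A map is \textbf{efficient} if it is computed by randomized circuits of size polynomial in $\lambda$, with vectors represented by rationals.\footnote{Random choices with rational probabilities are made with fair coins, up to an error $2^{-\lambda}$ that we suppress.} We place no limit on how the circuits are found. A lower bound for efficient erasers therefore allows unlimited training data and training time, and restricts only the cost of applying the fitted edit. A quantity is \textbf{negligible} if it is $\lambda^{-\omega(1)}$.

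\begin{definition}[Generating Process]\label{def:process}
A \textbf{process} is a polynomial-time algorithm that draws a parameter string $\theta$ and then, given $\theta$ and fresh coins, draws triples $(X,Z,Y)$ with $X,Y$ in the unit ball of $\R^d$. For each $\theta$, we require $Y$ to be independent of $Z$, and also conditionally independent of $Z$ given $X$. We call $Y$ the \textbf{reference edit} and put $\Dref=\E\|Y-X\|^2$. The process is \textbf{known} if $\theta$ is empty.
\end{definition}

For each $\theta$, sampling from the law of $Y$ given $X$ is a perfect eraser. In particular $D^*\le\Dref$ for a known process. The main example is a causal model $X=G(U,Z)$, where $U$ is independent of $Z$ and $X$ determines $Z$. Any efficiently computed function $Y$ of $U$ in the unit ball, such as $G(U,1)$, is then a reference edit. This is the link-cutting edit suggested in \cite{leace}. A post hoc eraser sees $X$, but neither $U$ nor $Y$.

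A \textbf{learner} receives polynomially many independent examples from the law $P_\theta$ of $(X,Z)$ and outputs a circuit for an eraser. Distortion and leakage are measured under $P_\theta$. Their expected values are taken over $\theta$, the examples and the learner's coins.

\begin{definition}[One-Way Function]
A polynomial-time function $F$ is \textbf{one-way} if every efficient map, given $F(s)$ for uniform $s\in\{0,1\}^\lambda$, finds a preimage of $F(s)$ with only negligible probability.
\end{definition}

By padding, we may assume that the length of $F(s)$ depends only on $\lambda$. We use two classical results.

\begin{fact}[Naor and Yung \cite{naoryung}; Rompel \cite{rompel}]\label{fact:sig}
If one-way functions exist, there is a stateless polynomial-time signature scheme for $\lambda$-bit messages, with keys $(\vk,\sk)$ and signatures of fixed polynomial length, in which honest signatures always verify. An efficient adversary with $\vk$ and a signing oracle has negligible probability of producing a valid signature on a message it did not query.
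\end{fact}

\begin{fact}[Impagliazzo and Luby \cite{il}]\label{fact:invert}
Suppose one-way functions do not exist. Let $f$ be a polynomial-time function of a uniform string $\omega$ of length polynomial in $\lambda$, and let $p$ be a polynomial. There is an efficient map $\mathrm{Inv}$ such that, for infinitely many $\lambda$, the pairs $(\omega,f(\omega))$ and $(\mathrm{Inv}(f(\omega)),f(\omega))$ are within total variation distance $1/p(\lambda)$.
\end{fact}

\section{Theoretical Results}\label{sec:results}

For every fixed $k\ge2$, we show that these three statements are equivalent:
\begin{enumerate}
\item\label{c:owf} One-way functions exist.
\item\label{c:indelible} Some known process has an indelible concept, that is, it satisfies Theorem~\ref{thm:main}(a)--(d) for some $\delta\in(0,1)$.
\item\label{c:weak} For some process and some positive polynomial $p$, every efficient learner has, for all large $\lambda$, expected leakage above $1/p(\lambda)$ or expected distortion above $\Dref+1/p(\lambda)$.
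\end{enumerate}
Statement~\ref{c:weak} is a very weak form of the conjecture, and statement~\ref{c:indelible} is a very strong one. We treat $\ref{c:owf}\Rightarrow\ref{c:indelible}\Rightarrow\ref{c:weak}$ in \S\ref{sec:hard} and $\ref{c:weak}\Rightarrow\ref{c:owf}$ in \S\ref{sec:easy}.

\subsection{One-Way Functions Imply Indelible Concepts}\label{sec:hard}

\begin{theorem}\label{thm:main}
Suppose one-way functions exist, and fix $k\ge2$ and $\delta\in(0,1)$. There are a known process $(X,Z,Y)$, of dimension $\lambda\le d\le\mathrm{poly}(\lambda)$, and a randomized polynomial-time probe $\eta$ with the following properties for large $\lambda$.
\begin{enumerate}
\item[(a)] $Z$ is uniform, $X$ is a nonnegative unit vector, and $\E\|X-\E X\|^2=1-o(1)$.
\item[(b)] A linear classifier recovers $Z$ from $X$ without error.
\item[(c)] $\|Y-X\|^2\le d^{-1+\delta}$ always. In particular, $D^*\le d^{-1+\delta}$.
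\item[(d)] For every efficient eraser $r$ and all sufficiently large $\lambda$,
\begin{equation}\label{eq:tradeoff}
\PP\big(\eta(r(X))=Z\big)\ \ge\ 1-D(r)-8/\lambda .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
See \S\ref{sec:construction}.
\end{proof}

By \eqref{eq:tradeoff}, every efficient eraser satisfies
\[
D(r)+\Delta(r)\ \ge\ 1-1/k-o(1),
\]
although an inefficient one makes the left side at most $d^{-1+\delta}$. Giving the eraser the label at inference time, as in Oracle LEACE, changes nothing because of (b).

To deduce statement~\ref{c:weak}, take $p=10$. Generating examples, running a learner and applying its output together form one efficient eraser. If the learner met both bounds, the accuracy of $\eta$ against this eraser would be at most $1/k+0.1\le0.6$. By (c) and (d) it would also be at least $0.9-o(1)$, a contradiction.

\subsection{Hardness of Erasure Implies One-Way Functions}\label{sec:easy}

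The contrapositive of $\ref{c:weak}\Rightarrow\ref{c:owf}$ is the next theorem. Its first step, inferring hidden parameters with an inverter, follows the approach of \cite{ilevin,hn}.

\begin{theorem}\label{thm:easy}
Suppose one-way functions do not exist. For every process and every positive polynomial $p$, there is an efficient learner that, for infinitely many $\lambda$, has expected leakage at most $1/p(\lambda)$ and expected distortion at most $\Dref+1/p(\lambda)$.
\end{theorem}

\begin{proof}
Let $b\ge1$ bound the number of coins used to draw $\theta$. Put $\zeta=1/(12p(\lambda))$ and $N=\lceil 2b/\zeta^2\rceil$. Let $V_1,V_2,\dots$ be independent examples from $P_\theta$, and let $K_\theta(x)$ be the law of $Y$ given $\theta$ and $X=x$.

Consider two functions of the coins of the process, one returning $V_{1:N}$ and one returning $(\theta,X)$. Combine them into one function with a selector bit that is copied to the output, and apply Fact~\ref{fact:invert} with error $\zeta/2$. Rerunning the process on the recovered coins gives, for infinitely many $\lambda$, both of the following:
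\begin{itemize}
\item an efficient sampler of $\theta'$ from $V_{1:N}$ whose law is, on average, within $\zeta$ of the posterior of $\theta$;
\item an efficient kernel $\hat K_\theta(x)$, with values in the unit ball, whose error $e(\theta)=\E_{X\sim P_\theta}\TV(\hat K_\theta(X),K_\theta(X))$ satisfies $\E\, e(\theta)\le\zeta$.
\end{itemize}
The learner draws $\theta'$ and outputs $\hat K_{\theta'}$.

Suppose first that $\theta'$ is an exact posterior sample, so that $(\theta',V_{1:N})$ and $(\theta,V_{1:N})$ have the same law. The quantities
\[
I(\theta;V_{j+1}\mid V_{1:j})=H(V_{j+1}\mid V_{1:j})-H(V_1\mid\theta)
\]
are nonincreasing in $j$ by exchangeability, and sum to at most $H(\theta)\le b$. So if $\bar P$ is the law of $V_{N+1}$ given $V_{1:N}$, then $\E\,\KL(P_\theta\|\bar P)\le b/N$. The same holds for $\theta'$. By the inequalities of Pinsker and Jensen, $\E\,\TV(P_\theta,P_{\theta'})\le\sqrt{2b/N}\le\zeta$.

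Fix $\theta,\theta'$ and put $u=\TV(P_\theta,P_{\theta'})+e(\theta')$, so that $\E u\le2\zeta$. Draw $(X,Z)\sim P_\theta$ and $\hat Y\sim\hat K_{\theta'}(X)$. By the conditional independence in Definition~\ref{def:process}, the law of $(X,Z,\hat Y)$ is within $u$ of the law of $(X,Z,Y)$ under $\theta'$. Under the latter, $Y$ is independent of $Z$. Comparing the joint laws and the two marginals shows that the leakage is at most $3u$. Squared distances lie in $[0,4]$, so the distortion is at most $\E_{\theta'}\|Y-X\|^2+4u$. The expected values are thus at most $6\zeta$ and $\Dref+8\zeta$.

Using the approximate sampler of $\theta'$ adds at most $\zeta$ and $4\zeta$ respectively. Since $12\zeta=1/p(\lambda)$, the theorem follows.
\end{proof}

\subsection{The Tradeoff and the Exponent Are Optimal}\label{sec:tight}

Two crude erasers show that neither (c) nor (d) can be substantially improved. The first hides the input among decoys.

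\begin{proposition}\label{prop:decoy}
For the process in Theorem~\ref{thm:main} and every rational $D\in[0,1-1/k]$, there is an efficient eraser of distortion at most $D$ against which no probe has accuracy above $1-D$.
\end{proposition}

\begin{proof}
Read $Z$ from $X$ and set $X_Z=X$. For each $z\ne Z$, draw a fresh sample $X_z$ of class $z$. The tuple $(X_1,\dots,X_k)$ is independent of $Z$, so its average $\bar X$ is a perfect erasure. Given the tuple, $Z$ is uniform, and hence
\[
\E\|X-\bar X\|^2=1-\E\|\bar X\|^2\le1-1/k,
\]
where we used that the $X_z$ are nonnegative unit vectors. Output $\bar X$ with probability $t=D/(1-1/k)$, and $X$ otherwise. Any probe has accuracy at most $1-t+t/k=1-D$.
\end{proof}

The second adds noise, and works for every distribution.

\begin{proposition}\label{prop:noise}
Let $(X,Z)$ be arbitrary, $\beta>D^*$ and $\varepsilon>0$. Adding independent Gaussian noise of variance $\kappa=\beta/(4\varepsilon^2)$ to each coordinate has leakage at most $\varepsilon$ and distortion $d\beta/(4\varepsilon^2)$.
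\end{proposition}

\begin{proof}
Let $\xi$ be the noise, and let $Y$ be the output of a perfect eraser of distortion at most $\beta$. The law $\nu$ of $Y+\xi$ is the same in every class. By joint convexity of relative entropy,
\[
I(Z;X+\xi)\le\E_Z\,\KL\big(P_{X+\xi\mid Z}\,\|\,\nu\big)\le\frac{\E\|X-Y\|^2}{2\kappa}\le2\varepsilon^2 .
\]
Now apply Pinsker's inequality.
\end{proof}

Rounding the noisy output cannot increase its leakage. So for any fixed leakage $\varepsilon\in(0,1-1/k)$, efficient erasers can approximate $D^*$ within a factor $O(d)$, up to rounding error. If one-way functions exist, they cannot guarantee a factor $d^{1-\delta}$ for any $\delta>0$. In the worst case, no efficient method improves on isotropic noise by a power of the dimension.

\section{Constructing an Indelible Concept}\label{sec:construction}

The embedding consists of $n$ blocks, each carrying a signature of its own index. Each class $z$ has a secret seed $s_z$, which names a small set of blocks. A sample of class $z$ has \textbf{holes} at those blocks. The reference edit fills the holes.

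An efficient eraser cannot fill a hole, because that would forge a signature. It can make more holes, but this leaves the original ones in place. We arrange that $s_z$ can still be recovered, and checked against its image under a one-way function, as long as a $1/\lambda$ fraction of the blocks survive. To create ambiguity the eraser must also remove all the blocks named by another class's seed, and the same recovery procedure would then invert the one-way function.

We need a family of hole patterns with this recovery property, and a way to write blocks as vectors that tolerates large Euclidean edits. Both rest on the following lemma of Parvaresh and Vardy \cite{pv}, in the form used by Guruswami, Umans and Vadhan \cite{guv}. The case $m=1$ is Sudan's algorithm \cite{sudan}.

\begin{lemma}[List Recovery]\label{lem:pv}
Let $q$ be a power of two, and let $a,m\ge1$ and $h,\ell\ge2$ be integers with $a+mh\ell\le q$. Fix an irreducible $\Phi\in\F_q[t]$ of degree $\ell$. For $s\in\{0,1\}^\ell$, let $f_s$ be the polynomial with coefficient string $s$, let $f_{s,j}=f_s^{h^j}\bmod\Phi$, and put
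\[
\Gamma_s(t)=\big(t,f_{s,0}(t),\dots,f_{s,m-1}(t)\big)\in\F_q^{m+1}.
\]
If $S\subseteq\F_q^{m+1}$ and $|S|<ah^m$, then fewer than $h^m$ strings $s$ have $\Gamma_s(t)\in S$ for at least $a+mh\ell$ values of $t\in\F_q$. They can be listed deterministically in time polynomial in $q^m$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:pv}.
\end{proof}

Throughout this section, $\lambda$ is sufficiently large.

\subsection{Holes Cannot Be Hidden Among More Holes}

\begin{lemma}\label{lem:holes}
Fix $m\ge4$. Let $g$ be the least power of four with $g\ge2m\lambda$, and put $q=g^m$, $\mathcal I=\F_q^{m+1}$ and $n=|\mathcal I|$. There are nonempty sets $T_s\subseteq\mathcal I$ of size at most $q^3$, computable in polynomial time from $s\in\{0,1\}^\lambda$, with the following property. Given any $A\subseteq\mathcal I$ with $|A|\ge n/\lambda$, one can list all $s$ with $T_s\cap A=\emptyset$ in time polynomial in $\lambda$.
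\end{lemma}

\begin{proof}
Take $\Gamma_s$ from Lemma~\ref{lem:pv} with $\ell=\lambda$, $h=q/g$ and $a=q/2$. Then $a+mh\ell\le q$ and $ah^m=n/(2q)$. We thicken this curve by the small-bias set of \cite{aghp}. For $\alpha,\beta\in\F_q$, put $w_{\alpha,\beta}=\beta\,(1,\alpha,\dots,\alpha^m)$, and define
\[
T_s=\{\Gamma_s(t)+w_{\alpha,\beta}\ :\ t,\alpha,\beta\in\F_q\}.
\]
Given $A$, let $\mu=|A|/n$ and $\varphi(v)=\E_{\alpha,\beta}\,\mathbf 1_A(v+w_{\alpha,\beta})$, and compute $S=\{v\in\mathcal I:\varphi(v)=0\}$. Then $T_s\cap A=\emptyset$ if and only if $\Gamma_s(t)\in S$ for all $q$ values of $t$.

The characters $v\mapsto(-1)^{\mathrm{Tr}\langle u,v\rangle}$ diagonalize the averaging operator that sends $\mathbf 1_A$ to $\varphi$. For $u\ne0$, the eigenvalue is
\[
\E_{\alpha,\beta}\,(-1)^{\mathrm{Tr}(\beta\sum_{j=0}^m u_j\alpha^j)}
=\PP_\alpha\Big(\sum_{j=0}^m u_j\alpha^j=0\Big)\le\frac mq .
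\]
By Parseval's identity, $\frac{|S|}{n}\mu^2\le\E_v(\varphi(v)-\mu)^2\le(m/q)^2\mu$. Since $\mu\ge1/\lambda$ and $q\ge g^2>2m^2\lambda$,
\[
|S|\le\frac{nm^2\lambda}{q^2}<\frac n{2q}=ah^m .
\]
Lemma~\ref{lem:pv} now lists a superset of the required strings, and we test each one. As $m$ is fixed, $n$ and the running time are polynomial in $\lambda$.
\end{proof}

\subsection{Writing Strings as Nearly Orthogonal Vectors}

Let $L\ge2$ be polynomial in $\lambda$, and let $Q$ be the least power of four with $Q\ge\lambda^7L$. A \textbf{block} is a vector in $\R^{Q^2+k}$. We index the standard basis of this space by $e_{t,v}$ for $t,v\in\F_Q$, and by $e_z$ for $z\in[k]$. Encode $w\in\{0,1\}^L$ as the unit vector
\[
c(w)=Q^{-1/2}\sum_{t\in\F_Q}e_{t,f_w(t)} .
\]
Distinct polynomials of degree below $L$ agree at fewer than $L$ points, so
\begin{equation}\label{eq:orth}
0\le\langle c(w),c(w')\rangle\le\lambda^{-7}\qquad(w\ne w').
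\end{equation}
For a nonzero block $y$, let $\Lambda(y)=\{w:\langle y,c(w)\rangle\ge\|y\|/\lambda\}$. Put $\Lambda(0)=\emptyset$.

\begin{lemma}\label{lem:code}
The list $\Lambda(y)$ can be computed in polynomial time, and
\[
\sum_{w\in\Lambda(y)}\langle y,c(w)\rangle^2\le(1+1/\lambda)\,\|y\|^2 .
\]
\end{lemma}

\begin{proof}
By scaling, assume $\|y\|=1$. The set $S=\{(t,v):y_{t,v}\ge1/(2\lambda\sqrt Q)\}$ has at most $4\lambda^2Q$ elements. If the graph of $f_w$ meets $S$ in $M$ points, then Cauchy--Schwarz gives
\[
\langle y,c(w)\rangle\le\sqrt{M/Q}+1/(2\lambda).
\]
Hence $M\ge Q/(4\lambda^2)$ for every $w\in\Lambda(y)$.

Apply Lemma~\ref{lem:pv} over $\F_Q$ with $m=1$, $\ell=L$, $a=\lceil Q/(8\lambda^2)\rceil$ and $h=33\lambda^4$. We have $ah>4\lambda^2Q$, and for large $\lambda$,
\[
a+hL\le\frac Q{8\lambda^2}+1+\frac{33Q}{\lambda^3}\le\frac Q{4\lambda^2}.
\]
We obtain fewer than $33\lambda^4$ strings that include $\Lambda(y)$, and test each one. All comparisons with $\|y\|$ can be done in rational arithmetic by checking signs and squaring.

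By \eqref{eq:orth}, the Gram matrix of $\{c(w):w\in\Lambda(y)\}$ has operator norm at most $1+33\lambda^{-3}\le1+1/\lambda$. This gives the inequality.
\end{proof}

\subsection{The Embedding and the Probe}

Let $F$ be a one-way function, and take the signature scheme of Fact~\ref{fact:sig}. A \textbf{tag} is a string $(\vk,u_1,\dots,u_k)$, where $\vk$ has the length of a verification key and each $u_z$ has the length of an output of $F$. Let $L$ be the length of a tag followed by a signature. Then $Q^2+k\le\lambda^{m_0}$ for a constant $m_0$ that does not depend on $m$. Fix an integer $m\ge\max(4,m_0,5/\delta)$ in Lemma~\ref{lem:holes}. We regard the elements of $\mathcal I$ as distinct $\lambda$-bit messages.

\paragraph{The process.} Each sample is generated afresh as follows.
\begin{enumerate}
\item Draw keys $(\vk,\sk)$ and uniform seeds $s_1,\dots,s_k\in\{0,1\}^\lambda$. Let $\tau=(\vk,F(s_1),\dots,F(s_k))$.
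\item For each $i\in\mathcal I$, compute a signature $\sigma_i$ of $i$. Let $Y$ have blocks $Y_i=n^{-1/2}c(\tau,\sigma_i)$.
\item Independently draw a uniform $Z\in[k]$. Let $X_i=n^{-1/2}e_Z$ for $i\in T_{s_Z}$, and $X_i=Y_i$ otherwise.
\end{enumerate}
The dimension is $d=n(Q^2+k)$. All entries are rational, since $n$ and $Q$ are powers of four. No secret is shared between samples.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)--(c)]
The linear score $\sum_i\langle X_i,e_z\rangle$ is positive for $z=Z$ and zero otherwise, which proves (b). So $X$ determines $Z$. Since $Y$ is drawn independently of $Z$, we have a known process.

Because $Q^2+k\le\lambda^m\le q$, we have $d\le nq$. Also $q^5=n^{5/(m+1)}\le d^\delta$. Therefore
\begin{equation}\label{eq:small}
4q^3/n\le4q^4/d\le q^5/d\le d^{-1+\delta}.
\end{equation}
As $\|Y-X\|^2=2|T_{s_Z}|/n\le2q^3/n$, this proves (c).

By construction $X$ is a nonnegative unit vector. If two samples $x,x'$ have different tags, then \eqref{eq:orth} gives
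\begin{equation}\label{eq:far}
\langle x,x'\rangle\le\lambda^{-7}+q^3/n=o(1).
\end{equation}
Independent samples $X,X'$ share a tag with negligible probability, since otherwise guessing a random seed would invert $F$. Thus $\|\E X\|^2=\E\langle X,X'\rangle=o(1)$, which proves (a).
\end{proof}

\paragraph{The probe.} For a vector $y=(y_i)_{i\in\mathcal I}$ and any tag $\tau'=(\vk',u_1,\dots,u_k)$, define
\begin{align*}
A(y,\tau')&=\{i\ :\ (\tau',\sigma)\in\Lambda(y_i)\text{ for some valid signature $\sigma$ of $i$ under }\vk'\},\\
C(y,\tau')&=\{z\ :\ F(s)=u_z\text{ for some $s$ with }T_s\cap A(y,\tau')=\emptyset\},\\
W(y,\tau')&=\frac1{\|y\|^2}\sum_{i\in\mathcal I}\ \sum_{\sigma\,:\,(\tau',\sigma)\in\Lambda(y_i)}\langle y_i,c(\tau',\sigma)\rangle^2,
\end{align*}
with $W(0,\tau')=0$. These are the surviving blocks, the candidate classes and the weight of the tag. We say that $\tau'$ is \textbf{present} in $y$ if $|A(y,\tau')|\ge n/\lambda$. Summing Lemma~\ref{lem:code} over the blocks gives
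\begin{equation}\label{eq:total}
\sum_{\tau'}W(y,\tau')\le1+1/\lambda .
\end{equation}

\begin{algorithm}[ht]
\caption{The probe $\eta$}\label{alg:probe}
\begin{algorithmic}[1]
\Require A vector $y=(y_i)_{i\in\mathcal I}$
\State Compute every list $\Lambda(y_i)$, and from them the tags present in $y$. If there are none, return $1$.
\State Select a present tag $\tau'$ with probability proportional to $W(y,\tau')$.
\State List the seeds $s$ with $T_s\cap A(y,\tau')=\emptyset$, and apply $F$ to each to obtain $C(y,\tau')$.
\State Return the least element of $C(y,\tau')$, or $1$ if it is empty.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:probe} runs in polynomial time by Lemmas~\ref{lem:holes} and~\ref{lem:code}. It uses no secret information. The random selection in line 2 is needed because the eraser can superimpose samples of its own, as in Proposition~\ref{prop:decoy}.

\subsection{Efficient Edits That Keep the Tag Keep the Concept}

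\begin{lemma}\label{lem:crypto}
Let $r$ be efficient, and let $\tau$ be the tag of $X$. The probability that $\tau$ is present in $r(X)$ and $C(r(X),\tau)\ne\{Z\}$ is negligible.
\end{lemma}

\begin{proof}
Write $y=r(X)$. We bound the probabilities of two events.

\emph{The true class is missing.} If $Z\notin C(y,\tau)$, then $A(y,\tau)$ meets $T_{s_Z}$. Consider a forger with a key $\vk$ and a signing oracle. It draws $Z$ and the seeds itself, and requests signatures only for $i\notin T_{s_Z}$. These suffice to construct $X$ with the correct distribution. It then computes $y$ and searches the lists $\Lambda(y_i)$, for $i\in T_{s_Z}$, for a valid signature of $i$. In the event considered it finds one, on a message it did not query. So the event has negligible probability.

\emph{A false class appears.} Suppose that, with probability $\varepsilon$, the tag $\tau$ is present and $C(y,\tau)$ contains some $z\ne Z$. Consider an inverter that receives $u=F(s)$ for a uniform $s$. It draws $Z$ and a uniform $z^*\ne Z$, and runs the process with $u$ in place of $F(s_{z^*})$, drawing the keys and the other seeds itself. This is possible because $X$ depends on $s_{z^*}$ only through $F(s_{z^*})$. Given $Z$, the sample $X$ has the correct distribution and is independent of $z^*$.

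The inverter computes $y$. If $\tau$ is present, it uses Lemma~\ref{lem:holes} to list the seeds $s'$ with $T_{s'}\cap A(y,\tau)=\emptyset$. With probability at least $\varepsilon/(k-1)$, the tag is present and $z^*\in C(y,\tau)$. The list then contains a preimage of $u$. Hence $\varepsilon$ is negligible.
\end{proof}

\subsection{Removing the Tag Requires a Large Edit}

The next lemma holds for all edits, efficient or not.

\begin{lemma}\label{lem:geometry}
Let $x$ be any possible value of $X$, with tag $\tau$. For every $y\in\R^d$,
\[
\mathbf 1\{\tau\text{ is present in }y\}\cdot W(y,\tau)\ \ge\ 1-\|y-x\|^2-6/\lambda .
\]
\end{lemma}

\begin{proof}
If $\langle x,y\rangle\le0$, then $\|y-x\|^2\ge1$ and there is nothing to prove. Otherwise put $\rho=\langle x,y\rangle/\|y\|\in(0,1]$. Then $\|y-x\|^2=\|y\|^2-2\rho\|y\|+1\ge1-\rho^2$. It suffices to bound the left side below by $\rho^2-6/\lambda$. That claim is invariant under positive scaling of $y$, so assume $\|y\|=1$.

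Let $T$ be the set of holes of $x$, and write $W=W(y,\tau)$. Let $B$ be the set of $i\notin T$ with $(\tau,\sigma_i)\in\Lambda(y_i)$. Then $B\subseteq A(y,\tau)$. Split $\rho=\sum_i\langle x_i,y_i\rangle$ into three sums and apply Cauchy--Schwarz to each:
\begin{align*}
\sum_{i\in B}\langle x_i,y_i\rangle&=\frac1{\sqrt n}\sum_{i\in B}\langle c(\tau,\sigma_i),y_i\rangle\le\sqrt{\frac{|B|W}{n}},\\
\sum_{i\notin B\cup T}\langle x_i,y_i\rangle&\le\frac1{\sqrt n}\sum_i\frac{\|y_i\|}\lambda\le\frac1\lambda,\\
\sum_{i\in T}\langle x_i,y_i\rangle&\le\sqrt{\frac{|T|}n}\le q^{(2-m)/2}\le\frac1\lambda .
\end{align*}
So $\rho\le\sqrt{|B|W/n}+2/\lambda$. Since $\rho\le1$, it follows that
\[
\rho^2\le|B|W/n+4/\lambda .
\]
If $\tau$ is present, we use $|B|\le n$ to get $W\ge\rho^2-4/\lambda$. If it is not, then $|B|<n/\lambda$, and $W\le2$ by \eqref{eq:total}. In that case $\rho^2-6/\lambda\le0$.
\end{proof}

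\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
By \eqref{eq:total}, line 2 of the probe selects a present tag of weight $W$ with probability at least $W/(1+1/\lambda)\ge W-1/\lambda$. Apply Lemma~\ref{lem:geometry} to $x=X$ and $y=r(X)$, and take expectations:
\begin{equation}\label{eq:select}
\PP(\text{the probe selects }\tau)\ge1-D(r)-7/\lambda .
\end{equation}
A selected tag is present. By Lemma~\ref{lem:crypto}, the probability that the probe selects $\tau$ and does not return $Z$ is negligible, and hence eventually below $1/\lambda$. This proves \eqref{eq:tradeoff}.
\end{proof}

\section{Consequences}\label{sec:consequences}

We continue to assume that one-way functions exist, and use the process of \S\ref{sec:construction}.

\subsection{Other Representations and Downstream Tasks}

Theorem~\ref{thm:main} does not depend on the edited embedding staying in the original space. Suppose an efficient encoder has an efficient decoder that reconstructs $X$ from the encoding alone, with mean squared error $D$. Their composition is an eraser. Decoding and then probing therefore recovers $Z$ from the encoding with accuracy at least $1-D-o(1)$.

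Nor does the hardness depend on measuring damage by a norm. Regard the tag $\tau$, which is independent of $Z$, as the label of a main task, and lines 1--2 of Algorithm~\ref{alg:probe} as a frozen classifier for it.

\begin{corollary}
There is a perfect eraser after which the main-task accuracy is $1-o(1)$. After any efficient eraser, the accuracy of $\eta$ on the concept is at least the main-task accuracy, minus a negligible amount.
\end{corollary}

\begin{proof}
Inequality~\eqref{eq:select} does not use efficiency, so it applies to the reference edit. The second claim is immediate from Lemma~\ref{lem:crypto}.
\end{proof}

\subsection{Steering and Optimal Transport}

Steering moves an embedding from one class to another while changing it little. It is an instance of algorithmic optimal transport, for which Beigi et al.~\cite{beigi} give efficient maps from product distributions to sequentially samplable targets. For general samplable distributions, it can be impossible to do better than discard the input and draw a new sample.

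\begin{corollary}
Let $k=2$, and let $P_1,P_2$ be the class-conditional laws of $X$. Their squared $2$-Wasserstein distance is at most $d^{-1+\delta}$. If $X\sim P_1$ and $r$ is an efficient map with $\TV(P_{r(X)},P_2)\le\varepsilon$, then
\[
\E\|r(X)-X\|^2\ge2-2\varepsilon-o(1).
\]
The independent coupling of $P_1$ and $P_2$ costs at most $2$.
\end{corollary}

\begin{proof}
Couple the classes by using the same keys, seeds and signatures. The two samples differ in at most $2q^3$ blocks, so \eqref{eq:small} gives the first claim. The last claim holds because samples are nonnegative unit vectors.

With probability at least $1-\varepsilon$, the output $y=r(X)$ lies in the support of $P_2$. Suppose it does, and has the same tag $\tau$ as $X$. Then $A(y,\tau)$ is the complement of the holes of $y$, so $\tau$ is present and $2\in C(y,\tau)$. By Lemma~\ref{lem:crypto}, conditioned on $Z=1$, this has negligible probability. If the tags differ, then $\|y-X\|^2\ge2-o(1)$ by \eqref{eq:far}.
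\end{proof}

\subsection{Adversarial Robustness}

Garg et al.~\cite{garg} ask whether a task can have a classifier that resists efficient attackers although \emph{every} classifier is vulnerable to unbounded ones. They establish this for the classifiers produced by efficient learners. Our process has the property for all classifiers. As in their work, an attack succeeds if the prediction differs from the label of the unperturbed input.

\begin{corollary}
Let $k=2$. An unbounded attacker with radius $d^{(-1+\delta)/2}$ reduces every classifier to chance. There is a deterministic polynomial-time classifier that, for every fixed $R<1/\sqrt2$, errs with negligible probability against every efficient attacker with radius $R$. No classifier has this property at $R=1/\sqrt2$.
\end{corollary}

\begin{proof}
The unbounded attacker samples the reference edit given $X$. For the classifier, let line 2 of the probe select a present tag of greatest weight. By Lemma~\ref{lem:geometry}, for large $\lambda$ the true tag is present and has weight at least $1-R^2-6/\lambda>(1+1/\lambda)/2$. By \eqref{eq:total} it is selected, and Lemma~\ref{lem:crypto} applies. Finally, the decoy average in Proposition~\ref{prop:decoy} moves the input by at most $1/\sqrt2$ and is independent of $Z$.
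\end{proof}

\section{Limitations and Future Work}

Theorem~\ref{thm:main} is asymptotic, its polynomials are large, and its embedding is engineered. It rules out a guarantee that holds for all distributions, as that of LEACE does. It does not show that the embeddings of trained networks are hard to edit, and we report no experiments. Whether training can produce indelible concepts, perhaps under pressure from concept scrubbing, is open.

The converse in Theorem~\ref{thm:easy} competes with reference edits that can be efficiently sampled along with the data. We do not claim that it attains $D^*$ when no near-optimal edit is samplable. It holds on average over $\theta$ and, as is usual when negating one-wayness, for infinitely many $\lambda$.

Our results concern retained content that can be used without the label. The decoy tuple in Proposition~\ref{prop:decoy}, if released without averaging, is independent of $Z$ and has mutual information $H(X\mid Z)$ with $X$. That is the maximum possible \cite{limits}, although nobody can tell which entry is real. Mutual information and reconstruction from the true label therefore do not detect the obstruction found here.

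A general guarantee for nonlinear erasure must assume something that our example lacks. Unlimited data, a perfect concept classifier and an exact simulator are not enough. The proof of Theorem~\ref{thm:easy} shows that posterior sampling is enough to match a reference edit. It would be valuable to find weaker conditions that can be tested on real embeddings.

\appendix

\section{Additional Related Work}

Erasure in a kernel space was found not to transfer to other nonlinear probes \cite{kernel}, and later methods have improved on it empirically \cite{kram,obliviator,mance}. The existing theory describes what an ideal eraser achieves. Basu Roy Chowdhury et al.~\cite{limits} determine information-theoretic limits and construct erasers on explicitly given finite supports. Divol and Gaucher~\cite{divol} characterize optimal fair regression without access to the attribute by optimal transport. Simai et al.~\cite{simai} show that an autoencoder attaining exact reconstruction and independence is perfectly guarded, and note that training is not guaranteed to reach these conditions. We know of no earlier result that settles the computational conjecture of \cite{leace}.

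The closest construction to ours is that of Garg et al.~\cite{garg}. From it we take the use of signatures against efficient perturbations, and the idea of giving each sample a fresh, robustly encoded key so that the distribution is publicly samplable. Combining signatures with list decoding against efficient noise goes back to Micali et al.~\cite{mpsw}. Our additions are the encoding of the class by recoverable holes, which makes the classes nearly coincide, and the weighting argument that yields the exact tradeoff. Lemma~\ref{lem:holes} is a disperser with an efficient decoder, a viewpoint related to extractor codes \cite{tz}, and it is assembled from known components \cite{pv,guv,aghp}.

Other work uses cryptography in the opposite direction, to make robust \emph{classifiers} hard to find or evaluate \cite{bubeck,dnv}. Degwekar et al.~\cite{dnv} also derive one-way functions from that kind of hardness. For product distributions, efficient attacks with sublinear Hamming perturbations are known \cite{mm}. The smoothing argument in Proposition~\ref{prop:noise} is standard, and limits hardness for the same geometric reason as the Goldreich--Goldwasser protocol for lattice problems \cite{gg}.

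\section{Proof of the List Recovery Lemma}\label{app:pv}

We reproduce the argument of \cite{pv,guv} with our parameters.

\begin{proof}[Proof of Lemma~\ref{lem:pv}]
Consider polynomials $R\in\F_q[t,y_0,\dots,y_{m-1}]$ of degree below $a$ in $t$ and below $h$ in each $y_j$. They form a space of dimension $ah^m>|S|$, so linear algebra finds a nonzero $R$ that vanishes on $S$. Since $\Phi$ is irreducible of degree at least two, it has no root in $\F_q$. We may therefore divide out any factors of $\Phi(t)$, and assume that $\Phi$ does not divide $R$.

Suppose $\Gamma_s(t)\in S$ for at least $a+mh\ell$ values of $t$. The polynomial $R(t,f_{s,0}(t),\dots,f_{s,m-1}(t))$ vanishes at these values and has degree at most $a-1+m(h-1)(\ell-1)$. So it is identically zero. In the field $\mathbb K=\F_q[t]/(\Phi)$ we have $f_{s,j}=f_s^{h^j}$. Hence $f_s$ is a root of
\[
R^*(y)=R\big(t,y,y^h,\dots,y^{h^{m-1}}\big)\in\mathbb K[y].
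\]
By uniqueness of base-$h$ expansions, distinct monomials in $y_0,\dots,y_{m-1}$ become distinct powers of $y$. Some coefficient is nonzero modulo $\Phi$, so $R^*$ is nonzero, and its degree is below $h^m$. Distinct strings give distinct elements of $\mathbb K$, which proves the bound on their number.

To list them, find the roots of $R^*$ and test each one. In characteristic two, constructing $\Phi$ and finding roots take deterministic time polynomial in the degrees and in the logarithm of the field size \cite{shoup,berlekamp}. Since $a,h,\ell,m\le q$, the total time is polynomial in $q^m$.
\end{proof}

\section{Notation Key}

\begin{tabular}{rl}
$X,Z,Y$ & The embedding, the concept and the reference edit.\\
$\lambda,d,k$ & The security parameter, the dimension and the number of classes.\\
$D(r),\Delta(r)$ & The distortion and leakage of an eraser $r$.\\
$D^*,\Dref$ & The optimal distortion of perfect erasure, and that of the reference edit.\\
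$F,s_z,\tau$ & The one-way function, the seed of class $z$ and the tag of a sample.\\
$\mathcal I,n,T_s$ & The set of block indices, its size and the holes named by seed $s$.\\
$c(w),\Lambda(y_i)$ & The vector encoding a string, and the strings decoded from a block.\\
$A,C,W$ & The surviving blocks, candidate classes and weight of a tag.\\
$\eta$ & The probe of Algorithm~\ref{alg:probe}.
\end{tabular}

\end{document}
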